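# Safe Diagnosis without Probes: A Classification of Finite Component Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnoser trained on normal observations is *safe* if every subsystem it accuses contains a fault. We determine which kinds of components allow safe diagnosis from few observations when the inside of the system cannot be seen. Our systems are acyclic and deterministic, with bounded fan-in and a fixed finite domain. The topology is known, observed components may compute anything, and hidden components come from a fixed finite library that includes selectors and constants. All bounds are worst-case over topologies and input distributions.

We prove a dichotomy for all such libraries. If a decidable algebraic condition holds, then polynomially many observations and polynomial time suffice with no probes. Otherwise, some topologies need superpolynomially many observations unless a constant fraction of their components is probed. We also classify the sample complexity in terms of the number $w$ of inputs of a subsystem. It is polynomial, exponential, or, up to a polynomial change in $w$, the maximum size of a matching vector family modulo a composite number determined by the library.

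## 1 Introduction

Model-based diagnosis derives its conclusions from a description of each component's normal behavior [1]. Stern and Juba [2] proposed to learn this description from normal observations while keeping the conclusions sound. Their learner records the inputs and outputs of each observed subsystem, and accuses a subsystem that responds to a recorded input with a different output.

This works well when every component is probed. With few probes, a subsystem has many inputs and rarely receives the same input twice. The diagnoser must then extrapolate to new inputs without ever being wrong. For this it needs some knowledge of what the hidden components could be. A natural form of such knowledge is a *library* of component types, with no information about which type sits where. We ask which libraries make probes unnecessary, and how many probes the others need.

We answer both questions for acyclic, deterministic, bounded fan-in systems over any finite domain, in the worst case over topologies and input distributions. Observed components are unrestricted, as in [2]. The library constrains only the hidden components, and is assumed to contain selectors and constants.

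**Our first contribution** is a dichotomy for probing (Theorem 3). We associate with a library a finite family of monoids, and call the library *tame* if they are all $p$-groups for one prime $p$. For a tame library, Gaussian elimination gives safe diagnosis from polynomially many observations on every topology, with no probes. For every other library, there are topologies with $n$ components on which polynomially many observations suffice only after $\Omega(n)$ probes are added.

**Our second contribution** is a classification of the sample complexity (Theorem 2). A *trigger* is a circuit that detects one specific input pattern. Let $w$ bound the number of inputs of a subsystem, and let $\mathrm{MV}_M(k)$ be the maximum size of a matching vector family in $\mathbb Z_M^k$. Every library falls into one row of the following table.

| Library | Normal observations | Example |
|---|---|---|
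| Tame | $w^{O(1)}$ | Adders modulo 16 |
| Not tame, triggers of bounded width | Between $\mathrm{MV}_M(\Omega(w))$ and $\mathrm{MV}_M(w^{O(1)})$, up to constant factors | Adders modulo 10 |
| Triggers of every width | $2^{\Theta(w)}$ | AND gates |

In the middle row, $M$ is a composite number read off from the library. Matching vector families are best known from locally decodable codes. Here they describe the cost of diagnosis for every library in that row.

Both results rest on a description of all circuits over a library in the first two rows (Theorem 1). Whatever its size and depth, such a circuit is determined by boundedly many functions of bounded degree over prime fields that the library specifies.

## 2 Background: Safe Diagnosis over a Library

Fix a finite set $A$ of values, two of which are named 0 and 1. A *library* $L$ is a finite set of operations on $A$. We assume that $L$ contains the *links*: the binary operations that return their first input, their second input, or any fixed constant. Links express that we do not know which of the drawn connections are in use. Fix $r\ge |A|$ that bounds the arities in $L$. Constants may depend on $L$ and $r$.

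A *topology* is an acyclic wiring of $n$ components to one another and to system inputs. Each component has one output and at most $r$ ordered input pins. Some $N$ components, including all sinks, are *observed*, and the others are *hidden*. An observed component that is not a sink is a *probe*.

A *system* assigns to each hidden component an operation of $L$, and to each observed component an arbitrary function of its pins. These are the normal behaviors. A faulty component may output any value.

An *observation* lists the system inputs and the outputs of the observed components. It is *normal* if it is what the fault-free system produces on those inputs, and *abnormal* otherwise.

The *subsystem* $S_o$ of an observed component $o$ consists of $o$ and all hidden components that reach $o$ through hidden components only. These are the minimal observed subsystems of [2]. All inputs of $S_o$ are visible in an observation. The *width* $w$ of the topology is the largest number of inputs of a subsystem, so $w\le rn$.

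The normal behavior $f_o$ of $S_o$ lies in the class $H_w$ of functions $A^w\to A$ of the form $\Gamma(F_1,\dots,F_r)$. Here $\Gamma$ is arbitrary, and each $F_j$ is a variable or is computed by a circuit over $L$ of any size.

A *diagnoser* receives the topology, a list of normal observations and one further observation. It accuses some of the subsystems, possibly none.

**Definition 1 (Safe).** A diagnoser is *safe* if, for every system, every list of normal observations and every choice of faults, each accused subsystem contains a faulty component.

**Definition 2 (Effective).** Given the normal observations, a system input $x$ is *covered* if every abnormal observation with input $x$ leads to an accusation. A diagnoser is *$(\epsilon,\delta)$-effective* with $m$ observations if the following holds for every system with the given topology and every input distribution $D$. With probability at least $1-\delta$ over $m$ independent normal observations, the covered inputs have $D$-probability at least $1-\epsilon$.

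Let $m_L(w)$ be the least $m$ such that every topology with two observed components and width at most $w$ has a safe diagnoser that is $(\frac12,\frac12)$-effective with $m$ observations. We use two observed components so that merely knowing that something failed does not identify a subsystem. Lemma 1 extends our upper bounds to all $N$, $\epsilon$ and $\delta$.

## 3 From Diagnosis to Prediction

A *predictor* for $H_w$ receives a set of pairs $(y_i,f(y_i))$, with $f\in H_w$ unknown, and a query $y$. It either outputs $f(y)$ or abstains. We require that adding pairs never turns a prediction into an abstention. The predictor has *bound* $B$ if, in every finite list of pairs, at most $B$ entries cannot be predicted from the other entries.

**Lemma 1.** *A predictor with bound $B$ gives a safe diagnoser, for any topology of width at most $w$, that is $(\epsilon,\delta)$-effective with $\lceil 2NB/\epsilon\rceil\,\lceil\log_2(1/\delta)\rceil$ observations.*

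*Proof.* Run one predictor per subsystem. Accuse $S_o$ if the prediction on its observed inputs differs from its observed output. A fault-free subsystem computes $f_o$ on every input, so this is safe.

Call $x$ *good* if no predictor abstains on the normal observation with input $x$. Consider an abnormal observation with a good input. Let $o$ be the first observed component, in topological order, whose output is abnormal. The inputs of $S_o$ have their normal values, so $S_o$ is accused. Thus good inputs are covered.

Among $t+1$ independent observations, at most $NB$ are not good with respect to the other $t$. By symmetry, after $t$ observations the expected probability of inputs that are not good is at most $NB/(t+1)$. For $t=\lceil 2NB/\epsilon\rceil$, Markov's inequality shows that this probability exceeds $\epsilon$ at most half the time. Take $\lceil\log_2(1/\delta)\rceil$ independent batches. An input that is good for one batch is good for their union. □

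**Lemma 2.** *Let a topology have observed sinks $o_1\neq o_2$. Let $\Sigma_0,\dots,\Sigma_t$ be systems with this topology and $x_1,\dots,x_t$ be system inputs. Suppose that, for $i,j\ge1$, the normal observations of $\Sigma_i$ and $\Sigma_0$ on $x_j$ agree if $i\ne j$, and differ exactly at $o_1$ and $o_2$ if $i=j$. Then every safe $(\frac12,\frac12)$-effective diagnoser needs at least $t/2$ observations.*

*Proof.* Let the system be $\Sigma_0$, and let $D$ be uniform on the $x_j$. Suppose $x_j$ is absent from the training data. The data are then also normal for $\Sigma_j$.

Consider the observation on $x_j$ that shows the value of $\Sigma_j$ at $o_1$ and the values of $\Sigma_0$ elsewhere. It arises from $\Sigma_0$ with only $o_1$ faulty, and from $\Sigma_j$ with only $o_2$ faulty. No subsystem contains both, so a safe diagnoser accuses nothing. With fewer than $t/2$ observations, more than half of the $x_j$ are therefore uncovered. □

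**Definition 3 (Star [3]).** A *star* of size $t$ consists of functions $f_0,\dots,f_t$ and points $y_1,\dots,y_t$ such that, for $i,j\ge1$, we have $f_i(y_j)\ne f_0(y_j)$ iff $i=j$. Let $\mathfrak s(w)$ be the largest size of a star in $H_w$.

**Proposition 1.** *There is a predictor for $H_w$ with bound $\mathfrak s(w)$, and $\mathfrak s(w)/2\le m_L(w)\le 8\,\mathfrak s(w)$. The lower bound holds on a topology without probes.*

*Proof.* Predict whenever all members of $H_w$ consistent with the data agree. The entries of a list that are not predicted from the others are the points of a star centered at $f$. Lemma 1 gives the upper bound.

For the lower bound, take a star $f_i=\Gamma_i(F_{i1},\dots,F_{ir})$. Place circuits for all the $F_{ij}$ side by side. Feed pin $j$ of an observed sink through a tree of links that can select any one of $F_{0j},\dots,F_{tj}$. Make two copies of this construction on the same system inputs. Let $\Sigma_i$ compute $f_i$ in both copies, and apply Lemma 2. □

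## 4 The Structure of Circuits over a Library

### 4.1 Loops and Triggers

A *formula* is a rooted tree whose internal nodes are labeled by operations of $L$ and whose leaves are distinct variables. A *context* $C$ is a formula in which one leaf is designated as the *hole*. An assignment $x$ to the remaining variables gives a map $C[x]\in A^A$ from the hole to the root.

The *twin set* $E(C)$ is the set of all these maps. We write composition of maps as a product. Plugging a context $C'$ with fresh variables into the hole of $C$ gives a context with twin set $E(C)E(C')$.

**Definition 4 (Loop, tame library).** A context is a *loop* if its twin set $E$ satisfies $EE=E$. For an idempotent $e\in E$, the set $eEe\subseteq E$ is a monoid with identity $e$, called a *loop monoid*. The library is *tame* if there is a prime $p$ such that every loop monoid is a $p$-group.

Tameness is decidable. The sets of values that formulas can take are found by a finite closure computation. They determine the twin sets of contexts whose hole is a child of the root. All other twin sets, apart from $\{\mathrm{id}\}$, are products of these.

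A loop monoid that is a group acts faithfully on $e(A)$, so the primes dividing its order are at most $|A|$.

Call $W:\{0,1\}^k\to A^A$ *realizable* if it is computed by a context in which each variable is set to some function of a single bit $z_i$. Realizable functions are closed under pointwise products. If $g,g'$ lie in one twin set, then the function equal to $g$ when $z_i=1$ and to $g'$ when $z_i=0$ is realizable.

**Definition 5 (Trigger).** A *trigger of width $k$* is a realizable function that takes one value at $(1,\dots,1)$ and a single different value at all other points of $\{0,1\}^k$.

For the rest of Section 4 we assume:

$$L\text{ is tame, or there is a }k\text{ such that }L\text{ has no trigger of width }k. \tag{$*$}$$

A finite nilpotent group is the direct product of its Sylow subgroups. We write $\pi_p$ for the projection onto the Sylow $p$-subgroup.

**Lemma 3.** *(a) Every loop monoid is a nilpotent group.*

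*(b) Let $\theta:G'\to G$ be a function between loop monoids such that $\theta\circ W$ is realizable whenever $W$ is realizable and $G'$-valued. Then $\pi_p\theta(h)=\pi_p\theta(\pi_ph)$ for all $h\in G'$ and all primes $p$.*

*Proof.* Suppose $L$ is tame, with prime $p_0$. Then (a) is immediate. In (b), either $p=p_0$ and $\pi_p$ is the identity, or $p\ne p_0$ and $\pi_p$ is trivial. So suppose instead that there is no trigger of width $k$.

(a) A finite monoid with identity $e$ that is not a group contains an idempotent $\bar e\ne e$. Take the product of $k$ factors, the $i$th being $e$ if $z_i=1$ and $\bar e$ otherwise. This would be a trigger.

A group that is not nilpotent has a nontrivial iterated commutator $[g_1,\dots,g_k]$. Inverses are positive powers, so $[g_1^{z_1},\dots,g_k^{z_k}]$ is realizable. It too would be a trigger.

(b) Let $g\in G'$ have order $q$ coprime to $p$, and put $\gamma(j)=\theta(hg^j)$ for $j\in\mathbb Z$. For a group-valued function $\eta$ on $\mathbb Z$, write $\partial_t\eta(j)=\eta(j)^{-1}\eta(j+t)$. Fix $j$ and define
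$$W(z)=(\partial_{z_1}\cdots\partial_{z_k}\gamma)(j).$$
This is a fixed group word in the realizable functions $\gamma(j+\sum_{i\in I}z_i)$, for $I\subseteq[k]$. So $W$ is realizable. It equals the identity whenever some $z_i=0$. As it is not a trigger, $\partial_1^k\gamma(j)$ is also the identity.

Thus $\partial_1^k(\pi_p\gamma)$ is constant. All derivatives of $\pi_p\gamma$ have period $q$ and take values in a $p$-group. If such a function $\eta$ has constant derivative $c$, then $\eta(j)=\eta(j+q)=\eta(j)c^q$. Hence $c$ is the identity and $\eta$ is constant. Applying this $k$ times shows that $\pi_p\gamma$ is constant.

So $\pi_p\theta(hg)=\pi_p\theta(h)$ for all $h$ and all $g$ of order coprime to $p$. Every $h$ is the product of $\pi_ph$ and such a $g$. □

**Lemma 4.** *Let $E$ be the twin set of a loop, and let $e\in E$ be idempotent. Every $s\in E$ can be written as $\alpha(s)\beta(s)$ with $\alpha(s)\in Ee$ and $\beta(s)\in eE$. Consequently, the elements $eusve$, for $u,v\in E$, determine $usv$ for all $u,v\in E$.*

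*Proof.* Write $s$ as a product of $|E|+2$ elements of $E$. Two proper prefixes have the same product, say $a=ab$. Let $\bar e$ be an idempotent power of $b$. Then $a=a\bar e$, so $s=a\bar ec$ for some $c\in E$.

Let $g$ be the inverse of $\bar ee\bar e$ in the group $\bar eE\bar e$. Then $s=(ag\bar ee)(e\bar ec)$, which is the required factorization.

Finally, $usv=\alpha(u)\,[\beta(u)\,s\,\alpha(v)]\,\beta(v)$, and the bracket has the form $eu'sv'e$ with $u',v'\in E$ independent of $s$. □

### 4.2 Loops Have Bounded Degree

A function $\varphi:A^k\to\mathbb F_p$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ variables.

A *box* $B$ of dimension $b$ gives an ordered pair of values to each of $b$ variables and fixes the others. Let $\Delta_B\varphi$ be the alternating sum of $\varphi$ over its $2^b$ corners. Then $\varphi$ has degree at most $d$ iff $\Delta_B\varphi=0$ for all boxes of dimension greater than $d$. Necessity is clear. Sufficiency follows from the expansion $\varphi(x)=\sum_I\Delta_{B(I,x)}\varphi$, where $B(I,x)$ gives the pair $(0,x_i)$ to each $i\in I$ and fixes the other variables to 0.

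In a tree, "below $\tau$" includes $\tau$ itself. If $\tau$ is a proper ancestor of $\tau'$, the *segment* $[\tau,\tau')$ consists of the nodes below $\tau$ but not below $\tau'$. We view it as a context with its hole at $\tau'$.

**Lemma 5.** *There is a constant $d$ with the following property. Let $C$ be a loop with twin set $E$, let $e\in E$ be idempotent, and let $u,v\in E$. For every prime $p$ and every function $\lambda:eEe\to\mathbb F_p$, the function*
$$\varphi(x)=\lambda\big(\pi_p(e\,u\,C[x]\,v\,e)\big)$$
*has degree at most $d$.*

*Proof.* We may assume $p\le|A|$, since otherwise $\varphi$ is constant. Let $B$ be a box with $\Delta_B\varphi\neq0$. We show that if $B$ is large, then repeating one segment of $C$ makes the degree grow without bound. We then show that such repetition cannot do so.

*Signatures.* Under each assignment, a node $\tau$ of $C$ computes a map in $A^A$ of the value at the hole. This map is constant if the hole is not below $\tau$. The *signature* of $\tau$ records three things:

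1. whether the hole is below $\tau$;
2. the set of maps that $\tau$ computes over all assignments;
3. the formal alternating sum, with coefficients in $\mathbb F_p$, of the maps that $\tau$ computes on the corners of $B$ restricted to the variables below $\tau$.

The children of a node use disjoint variables. Hence its signature is determined by its operation and its children's signatures. The signature of the root determines $E$ and $\Delta_B\varphi$. The number of possible signatures is at most a constant $T$. Put $d=r^T$, and suppose that $B$ has dimension greater than $d$.

*Repeating a segment.* Walk down from the root, always to a child that has the most free variables of $B$ below it. This count ends at 1 and falls by a factor of at most $r$ per step. It therefore takes more than $T$ different values.

So there are nodes $\tau$ above $\tau'$ with the same signature such that $Q=[\tau,\tau')$ contains a free variable of $B$. By the first part of the signature, $Q$ does not contain the hole of $C$.

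Obtain $C_j$ from $C$ by replacing $Q$ with $j$ consecutive copies of $Q$ on fresh variables. Obtain a box $B_j$ by treating every copy as $B$ treats $Q$. By induction, the top of each copy has the signature of $\tau$, so the root signature is unchanged.

Thus $E(C_j)=E$, and the function $\varphi_j$ defined from $C_j$ satisfies $\Delta_{B_j}\varphi_j\ne0$. Since $B_j$ has dimension at least $j$,
$$\deg\varphi_j\ge j. \tag{1}$$

*Bounding the degree.* The subsets of $A^A$ form a finite semigroup. So for some $\omega\ge1$, the context $Q'$ made of $\omega$ copies of $Q$ is a loop. Let $Q'$ have $c$ variables and twin set $E'$. Choose an idempotent $e'\in E'$, and put $G'=e'E'e'$.

Take $j=\omega\ell$ with $\ell\geq2$. Let $s_1,\dots,s_\ell\in E'$ be the maps computed by the copies of $Q'$, from top to bottom. By Lemma 4, applied to $E'$ and $e'$,
$$s_1\cdots s_\ell=\alpha(s_1)\,h_1\cdots h_{\ell-1}\,\beta(s_\ell),\qquad h_i=\beta(s_i)\alpha(s_{i+1})\in G'.$$
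Each $h_i$ depends on at most $2c$ variables.

Fix the variables outside the repeated part, and those in its first and last copies of $Q'$. Their number $c_0$ does not depend on $\ell$. For $s\in E'$, let $\Psi(s)$ be the map that the whole context computes when the repeated part computes $s$. Then $\Psi(s)\in E(C_\omega)=E$. Define $\theta:G'\to eEe$ by
$$\theta(h)=e\,u\,\Psi\big(\alpha(s_1)\,h\,\beta(s_\ell)\big)\,v\,e.$$

This function preserves realizability. Indeed, given $W$, insert a context realizing $\alpha(s_1)W\beta(s_\ell)$ in place of $Q$, keep the outside variables fixed, and multiply by the constants $eu$ and $ve$. By Lemma 3(b), the restricted $\varphi_j$ is therefore a function of the product
$$\pi_p(h_1)\cdots\pi_p(h_{\ell-1})$$
in the $p$-group $P=\pi_p(G')$.

Extend this function linearly to the group algebra $\mathbb F_p[P]$. Write each factor as $1+(\pi_ph_i-1)$ and expand. The augmentation ideal of $\mathbb F_p[P]$ is nilpotent and has dimension $|P|-1$. So every product of $|P|$ terms of the form $\pi_ph_i-1$ vanishes, and the restricted function has degree at most $2c|P|$.

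Multiply by the indicator of the fixed assignment, and sum over these assignments. This gives $\deg\varphi_j\le c_0+2c|P|$ for all $\ell$, contradicting (1). □

### 4.3 From Loops to Arbitrary Formulas

Call a segment $[\tau_1,\tau_2)$ *padded* if there are nodes $\tau_0,\tau_3$ such that $[\tau_0,\tau_1)$, $[\tau_1,\tau_2)$ and $[\tau_2,\tau_3)$ are loops with the same twin set.

**Lemma 6.** *The nodes of any formula can be partitioned into a bounded number of parts, each a single node or a padded segment.*

*Proof.* Take such a partition with the fewest parts. The parts are connected, and contracting them gives a tree in which each node has at most $r$ children. It suffices to bound the height of this tree.

Let $\tau_1,\tau_2,\dots$ be the top nodes of the parts along a downward path. Color each pair $i<j$ by the twin set of $[\tau_i,\tau_j)$. If the path is longer than a suitable constant, Ramsey's theorem gives $i_1<\dots<i_5$ with all pairs of the same color $E$. Then $EE=E$, and $[\tau_{i_2},\tau_{i_4})$ is padded.

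The nodes below the top of a part form a union of parts. Hence this padded segment is a union of at least two parts. Merging them contradicts minimality. □

**Theorem 1.** *Assume $(*)$. Let $\Pi$ be a finite nonempty set of primes that contains every prime dividing the order of a loop monoid. There are constants $d$ and $K$ such that, for all $w$, every $f\in H_w$ is determined by at most $K$ functions $A^w\to\mathbb F_p$, with $p\in\Pi$, each of degree at most $d$.*

We call these functions the *features* of $f$.

*Proof.* First consider a formula, partitioned as in Lemma 6. For a leaf $x_i$ that is a part by itself, take as features the indicators of $x_i=a$, for $a\in A$, over any prime in $\Pi$.

For a padded segment $C$ with twin set $E$, fix an idempotent $e\in E$. Take the $\mathbb F_p$-valued indicators of
$$\pi_p(e\,u\,C[x]\,v\,e)=g,\qquad u,v\in E,\quad p\in\Pi,\quad g\in eEe.$$
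There are boundedly many features in all, and they have bounded degree by Lemma 5. By Lemma 3(a), the features of $C$ determine all the elements $euC[x]ve$. By Lemma 4, they determine all the maps $uC[x]v$.

Suppose that $x$ and $x'$ have the same features. They agree on the leaves that are parts by themselves. Change $x$ to $x'$ one padded segment $C$ at a time. During such a step, the two loops padding $C$ compute fixed maps $u,v\in E$. Since $uC[x]v=uC[x']v$, the value at the top of the upper loop is unchanged. So the value at the root is unchanged.

Finally, unfold each of the $r$ circuits defining $f\in H_w$ into a formula, and collect their features. Identifying variables that stand for the same input does not increase degrees. □

## 5 Observations and Probes Needed for Safe Diagnosis

We no longer assume $(*)$. A *matching vector family* of size $t$ in $\mathbb Z_M^k$ consists of vectors $\mathbf u_1,\dots,\mathbf u_t$ and $\mathbf v_1,\dots,\mathbf v_t$ with $\langle\mathbf u_i,\mathbf v_j\rangle=0$ iff $i=j$. Let $\mathrm{MV}_M(k)$ be the largest such $t$. Grolmusz [4] proved that, for fixed $M$ with at least two distinct prime factors,
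$$\mathrm{MV}_M(k)\ge\exp\big(\Omega(\log^2k/\log\log k)\big). \tag{2}$$

A *stage* is a fixed circuit over $L$ with one or more *lanes*, each having an entry and an exit. It also has private inputs, which enter through links. A *chain* joins $k$ stages lane by lane, starts each lane at a constant, and ends in one observed component that reads all the lanes.

**Lemma 7.** *(a) If some loop monoid is not a group, there is a stage whose chains of length $k$ compute a star of size $2^k$.*

*(b) Suppose all loop monoids are groups. Let $M>1$ be a product of distinct primes, each dividing the order of some loop monoid. There is a stage whose chains of length $k$ compute a star of size $\mathrm{MV}_M(k)$.*

*In both cases, the members of the star differ only in the links and the final component.*

*Proof.* Each lane consists of copies of a loop, and each variable of a copy is fed through a link. A copy can thus either read its private inputs or be tied to an assignment that computes the identity $e$ of the loop monoid. The center $f_0$ of the star has a final component that always outputs 0.

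(a) Let $\bar e\ne e$ be an idempotent of the monoid, and start the lane at a value $a$ with $e(a)\ne\bar e(a)$. A stage has two copies of the loop, numbered 0 and 1. For $z\in\{0,1\}^k$, the point $y_z$ supplies copy $b$ of stage $i$ with an assignment computing $e$ if $z_i=b$, and $\bar e$ otherwise.

In $f_\zeta$, copy $\zeta_i$ of stage $i$ reads its inputs and the other copy is tied. On $y_z$, the lane ends in $e(a)$ iff $z=\zeta$. The final component outputs 1 in this case and 0 otherwise.

(b) Use one lane for each prime $p\mid M$. There are at most $|A|\le r$ lanes. Choose an element $g$ of order $p$ in a loop monoid with identity $e$, and start the lane at a value $a\in e(A)$ that $g$ moves. Each stage has $p-1$ copies of the loop in this lane.

The point $y_{\mathbf v}$ supplies all these copies in stage $i$ with an assignment computing $g^{v_i}$. In $f_{\mathbf u}$, exactly $(u_i\bmod p)$ of them read their inputs, and the others are tied. The lane ends in $g^{\langle\mathbf u,\mathbf v\rangle}(a)$, which equals $a$ iff $p$ divides $\langle\mathbf u,\mathbf v\rangle$.

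The final component outputs 1 if every lane ends at its starting value, and 0 otherwise. Then $f_{\mathbf u}(y_{\mathbf v})=1$ iff $\langle\mathbf u,\mathbf v\rangle=0$ in $\mathbb Z_M$. So a matching vector family gives a star. □

### 5.1 Statistical Analysis

**Theorem 2 (Classification).** *Let $L$ be a library as in Section 2. There are constants $c,c'>0$ such that, for all large $w$:*

1. *If $L$ is tame, then $m_L(w)\le w^{c'}$. Moreover, $H_w$ has a polynomial-time predictor with bound $w^{c'}$.*
2. *Suppose $L$ is not tame and lacks triggers of some width. Then its loop monoids are groups, and the product $M$ of the primes dividing their orders is composite. We have*
$$\tfrac12\,\mathrm{MV}_M(\lfloor cw\rfloor)\le m_L(w)\le 8|A|\,\mathrm{MV}_M(\lceil w^{c'}\rceil).$$
3. *If $L$ has triggers of every width, then $2^{cw}\le m_L(w)\le 8|A|^w$.*

*Exactly one case applies. The lower bounds hold on topologies without probes.*

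*Proof.* In cases 1 and 2, apply Theorem 1. Take $\Pi=\{p\}$ in case 1, where $p$ is a prime witnessing tameness. Take $\Pi$ to be the primes dividing $M$ in case 2.

Put $d'=Kd\max\Pi$. Any $\mathbb F_p$-valued function of the $\mathbb F_p$-valued features is a polynomial of degree less than $p$ in each feature. It therefore has degree at most $d'$.

Let $\Phi(y)\in\{0,1\}^R$ have one coordinate for each assignment to at most $d'$ of the $w$ inputs, indicating whether $y$ extends that assignment. Then $R\le(|A|w+1)^{d'}$. Every function of degree at most $d'$ is a linear form in $\Phi(y)$.

*Case 1.* For $f\in H_w$ and $a\in A$, the indicator $[f(y)=a]$ is a function of the features. So it is a linear form in $\Phi(y)$ over $\mathbb F_p$. Given examples $y_i$ and a query $y$, use Gaussian elimination to solve $\Phi(y)=\sum_i\mu_i\Phi(y_i)$. If there is no solution, abstain. Otherwise
$$[f(y)=a]=\sum_i\mu_i\,[f(y_i)=a]\qquad\text{for every }a\in A,$$
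which determines $f(y)$.

In any list, the vectors that lie outside the span of the others are linearly independent. The predictor therefore has bound $R$, and Lemma 1 applies.

*Case 2.* The loop monoids are groups by Lemma 3. Since $L$ is not tame, $M$ has at least two prime factors. A chain of length $k$ has $O(k)$ inputs, so Lemma 7(b) and Proposition 1 give the lower bound.

For the upper bound, take a star of size $\mathfrak s(w)$. Keep at least $\mathfrak s(w)/|A|$ indices $j$ on which $f_0(y_j)$ has the same value $b$. For each remaining $i$ and each $p\mid M$, define $P_{i,p}(y)\in\mathbb F_p$ to be 0 if all the $\mathbb F_p$-valued features of $f_i$ agree on $y$ and $y_i$, and 1 otherwise. This is a linear form in $\Phi(y)$.

By the Chinese remainder theorem, there is $\mathbf u_i\in\mathbb Z_M^R$ with
$$\langle\mathbf u_i,\Phi(y)\rangle\equiv P_{i,p}(y)\pmod p\qquad\text{for all }y\text{ and all }p\mid M.$$
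Put $\mathbf v_j=\Phi(y_j)$. Then $\langle\mathbf u_i,\mathbf v_i\rangle=0$. For $j\ne i$ we have $f_i(y_j)=b\ne f_i(y_i)$, so some feature differs and $\langle\mathbf u_i,\mathbf v_j\rangle\ne0$. Hence $\mathfrak s(w)\le|A|\,\mathrm{MV}_M(R)$.

*Case 3.* Take a trigger of width $k$. Feed its hole a constant on which its two values differ. Use $|A|^2k$ inputs, one for each $i\le k$ and each map $\sigma:\{0,1\}\to A$. At the point $y_z$, this input carries $\sigma(z_i)$.

Both $\sigma(z_i)$ and $\sigma(1-z_i)$ are then available. So for every $\zeta\in\{0,1\}^k$ we can wire the trigger to take its exceptional value exactly at $y_\zeta$. Together with a constant function, these functions form a star of size $2^k$. Also $\mathfrak s(w)\le|A|^w$. Apply Proposition 1.

The three cases cover all libraries. Cases 1 and 3 exclude each other because their bounds are incompatible, and case 2 excludes both by definition. □

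Theorem 2 of [2] states a bound that is logarithmic in $|A|^w$. Read as a bound on the total probability of uncovered inputs, it is ruled out by case 3. Its proof bounds the probability of each unseen input separately, whereas coverage depends on their sum. For the learner of [2], Lemma 1 gives a valid bound with $B=|A|^w$.

### 5.2 Partial Probing

We use a theorem of Schnitger [5] in the following form. There is a constant $\kappa>0$ such that, for infinitely many $\nu$, some acyclic digraph with $\nu$ nodes and in-degree $O(1)$ retains a path of at least $\nu^{1/3}$ nodes after any $\kappa\nu$ nodes are deleted.

**Theorem 3 (No probes or linearly many).** *Let $L$ be a library as in Section 2.*

1. *If $L$ is tame, then every topology with $n$ components has a safe diagnoser that is $(\epsilon,\delta)$-effective with $n^{O(1)}\epsilon^{-1}\log(2/\delta)$ observations. It runs in time polynomial in its input, and needs no probes.*
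2. *If $L$ is not tame, there are a constant $c>0$ and, for infinitely many $n$, a topology with $n$ components and no probes that has the following property. After any set of at most $cn$ components is probed, every safe $(\frac12,\frac12)$-effective diagnoser still needs $\exp(c\log^2n/\log\log n)$ observations.*

*Proof.* Part 1 follows from Lemma 1 and case 1 of Theorem 2, since $N\le n$ and $w\le rn$.

For part 2, either some loop monoid is not a group, or they are all groups and two distinct primes divide their orders. By Lemma 7 and (2), there is a stage whose chains of length $k$ compute stars of size $\exp(\Omega(\log^2k/\log\log k))$.

Replace each node of Schnitger's graph by a *cell* with its own system inputs and two identical *tracks*. Each track contains a copy of the stage and an observed sink that reads its exits. Each lane entry is fed by a tree of links. This tree can select a constant, or the corresponding exit, in the same track, of any predecessor cell. Unused link pins are wired to a dummy system input. Cells have bounded size, so $n=\Theta(\nu)$.

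For small enough $c$, any $cn$ probes touch at most $\kappa\nu$ cells. Hence there is a path of $k\ge\nu^{1/3}$ cells with no probes. Let $f_0,\dots,f_t$ be the star for chains of length $k$. Define the system $\Sigma_i$ as follows:

- In cells off the path, all links output 0.
- All sinks output 0, except the two sinks $o_1,o_2$ of the last cell of the path.
- Along the path, the links join the stages of each track into a chain, and both chains compute $f_i$.

Every component of an off-path cell now has a constant output, which is the same in all $\Sigma_i$. In particular, so does every probe. Let $x_j$ supply the $j$th point of the star to the cells on the path, and 0 to all other system inputs. Lemma 2 applies and gives the bound. □

With every component observed, the width is at most $r$, and Lemma 1 gives $O(n\epsilon^{-1}\log(2/\delta))$ observations for any library. So the worst-case number of probes needed for polynomial sample complexity is zero for tame libraries, and of order $n$ for all others.

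### 5.3 Examples

Each library below also contains the links.

**Carry logic.** Let $A=\mathbb F_p^{\,b}$. Allow any operation whose $i$th output digit is a linear function of the $i$th digits of its inputs, plus an arbitrary function of their lower digits. In a circuit, the $i$th digit of a wire is a linear combination of input digits and of functions of boundedly many lower digits. By induction on $i$, all digits have bounded degree. The predictor of case 1 therefore applies, and by Theorem 3 the library is tame. This covers addition modulo $2^b$ together with bitwise XOR, left shifts and multiplication by constants.

**Decimal adders.** For addition modulo 10, a context computes translations or constant maps. The loop monoids are trivial or are subgroups of $\mathbb Z_{10}$, and $\mathbb Z_{10}$ itself occurs. A realizable function, evaluated at any hole value, is a sum of functions of single bits. So there is no trigger of width 2, and this is case 2 with $M=10$. Hidden decimal adders can thus require linearly many probes, while hidden hexadecimal adders require none.

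**AND gates.** A chain of AND gates is a trigger of any desired width, so this is case 3.

## 6 Related Work

The diagnosis problem and the notion of safety are those of Stern and Juba [2]. Their learner is a predictor that answers only on inputs it has already seen.

Learning with abstention and without errors was introduced by Rivest and Sloan [6], and Kivinen [7] proved that it is hard for simple Boolean classes. Section 3 adapts known tools to diagnosis: prediction by unanimous agreement [8], the star number [3], and its relation to the probability of abstaining [9]. Prediction inside the span of the examples is standard in KWIK learning [10]. What we add is the determination of where these tools succeed, over all finite libraries.

The closest classifications concern learners that may err. Dalmau [11] classified Boolean gate bases by their learnability, and ten Cate [12] recently extended this to further fitting and learning problems. These results use Post's list of Boolean clones, which has no counterpart for larger domains. Gavaldà, Tesson and Thérien [13] studied the learning of programs over monoids. Safety changes the answer even in the Boolean case, since AND gates are easy to PAC learn.

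Several algebraic ideas in Section 4 come from earlier work. Barrington, Straubing and Thérien [14] related programs over nilpotent groups to bounded-degree polynomials, and building AND from commutators is classical in that area. Twin polynomials and twin monoids are used by Kearnes [15] and by Kearnes and Kiss [16]. For congruence modular varieties, Kearnes characterized the finite algebras with small free spectra, and Aichinger [17] represented nilpotent algebras of prime power order by polynomials. Theorem 1 is in the same spirit but assumes no congruence condition. Group-valued derivatives are as in Leibman [18], and Lemma 6 is a Ramsey argument of the kind used for factorization forests [19].

Upper bounds on matching vector families were given by Bhowmick, Dvir and Lovett [20], and recently improved by Doron and Goodman [21]. They remain far from (2). In particular, we do not prove that the upper bound in case 2 is subexponential in $w$.

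## 7 Conclusion and Discussion

In our model, a library can replace probes exactly when all its loop monoids are $p$-groups for one prime. Whenever polynomially many observations suffice on all topologies, one linear-algebraic algorithm already achieves this in polynomial time. We close with the limits of these results.

**Observed Components.** Our upper bounds remain valid if observed components must also come from the library. The lower bound for several primes, however, uses a final component that takes the conjunction of several tests. A library might offer only their exclusive-or. This leads to matching vector families with two off-diagonal values [22], for which we know no superpolynomial construction. We leave that version of the classification open.

**Worst-Case Bounds.** The lower bounds use particular topologies and input distributions, with probes fixed before any data are seen. The topologies of Theorem 3 have linearly many outputs. A given system over a library that is not tame may still be easy to diagnose. For tame libraries, the exponent that our proof gives is very large.

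**Multiple Faults.** Safety holds for any number of faults. On a good input, the diagnoser of Lemma 1 accuses every subsystem that has normal inputs and an abnormal output. It may abstain on a subsystem whose inputs were corrupted by an earlier fault, and it does not locate faults within a subsystem.
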